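# THE SHARP TIME TO REMOVE SAMPLING BIAS IN STOCHASTIC APPROXIMATION DRIVEN BY MANY POISSON SOURCES

Claude

*Autonomous unpublished manuscript*

We consider a Robbins-Monro iteration fed by $r$ independent Poisson sources with unknown rates in $[1,K]$. It seeks a zero of the unweighted mean of their bounded Lipschitz vector fields. For gradients of bounded functions, $(\log r)^4\le K\le r$ and $1/\log r\lesssim t\ll\log r$, we show that the smallest residual any procedure can guarantee by time $t$ is $\operatorname{sech}((2+o(1))\sqrt{t\log r})$. It is attained by signed step-sizes based on local counts, deterministic in dimension $r^{o(1)}$ and randomized in every dimension. Thus, if the average rate is bounded, the sampling bias can be removed while almost all sources are still silent. We also treat strongly stable non-gradient fields, and fixed $K$. As a by-product, we find the sharp constant in the sample complexity of support size estimation, for errors that tend to zero subpolynomially.

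**Key words** : Stochastic approximation; local clocks; sampling bias; o.d.e. limit; minimax bounds; entire functions

## 1. Introduction

Stochastic approximation [15] solves an equation $h(x)=0$ from noisy evaluations of $h$ by means of the recursion

$$x(n+1)=x(n)+a(n)[h(x(n))+M(n+1)].$$

Its long-run behaviour is read off from the ordinary differential equation (o.d.e.) $\dot x=h(x)$; see [3]. Often $h$ is an average

$$h=\frac1r\sum_{j=1}^r h_j,$$

and $h_j$ can be measured only when source $j$ happens to report. With a common step-size, the o.d.e. then weights each $h_j$ by its reporting rate. This is the *sampling bias*.

Borkar, Sahasrabudhe and Ashok Vardhan [4], following [2, 5], address this by indexing the step-size with a *local clock*, the number of reports the source has made so far. Local clocks are studied further in [19]. Corrections based on participation histories or computation speeds appear in [17, 10]. All these corrections rest on repeated reports from every source.

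In crowdsourcing or federated learning, however, $r$ may be so large that most sources never report during the run. We ask how early the bias can be removed, and whether local clocks can do it that early.

We use a continuous-time version of the model of [4], without delays. Source $j$ reports at the jumps of a Poisson process $\nu_j(\cdot)$ with unknown rate $p_j\in[1,K]$, independently of the other sources. The unit of time is thus fixed by a known lower bound on the rates. Let $X\subseteq\mathcal R^d$ be closed and convex, with projection $\Pi$, and fix $x(0)\in X$. If the $m$th report of source $j$ comes at time $u$, then

$$x(u)=\Pi\big(x(u-)+a_j(m)H_j(x(u-),\xi_{j,m})\big).\tag{1}$$

The $\xi_{j,m}$ are i.i.d. and independent of the $\nu_j$. Fix $L\ge2$ and $\alpha\in[1/L,1]$. We always assume:

- **(A1)** On $X$, we have $EH_j(x,\xi)=h_j(x)$, $\|h_j(x)\|\le1$ and $E\|H_j(x,\xi)\|^2\le L$, and $h_j$ is $L$-Lipschitz.

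The sharp results concern either of two classes:

- **(A2)** $X=\mathcal R^d$ and $h_j=-\nabla f_j$ with $|f_j|\le L$. No convexity is required.
- **(A3)** $X$ has diameter at most $L$, and for some $x^*\in X$ we have $\langle h(x),x-x^*\rangle\le-\alpha\|x-x^*\|^2$ on $X$.

Limits are taken as $r\to\infty$ along arbitrary sequences of such problems. Write $\ell=\log r$. Our main regime for the time $t=t_r$ is

$$\ell^4\le K\le r,\qquad \liminf t\ell>0,\qquad t=o(\ell).\tag{2}$$

Put

$$\varepsilon_\beta=\operatorname{sech}(\beta\sqrt{t\ell}).$$

The results are as follows.

1. Under (2) and (A2), for every $\beta<2$ a local clock reaches $\|h(x)\|\le\varepsilon_\beta$ by time $t$, with probability tending to one (Theorem 2.2). For $\beta>2$ no procedure can do so (Theorem 3.1). Under (A3) the same holds for $\alpha\|x-x^*\|$, up to a factor of two, with the upper bound in mean square. The clock is deterministic if $d=r^{o(1)}$, and randomized for general $d$.

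2. For fixed $K>1$ and $t=r^{-s}$ with $1/(k+1)<s<1/k$, the optimal residual under (A2) tends to $1/C_k(\frac{K+1}{K-1})$. Here $C_k$ is the Chebyshev polynomial of degree $k$. Local clocks again attain it (Theorems 2.3 and 3.2).

3. Estimating to within $\varepsilon r$ the support size of a distribution whose nonzero masses are at least $1/r$ takes $(\frac14+o(1))\,r\log^2(1/\varepsilon)/\log r$ samples, when $\varepsilon\to0$ and $\varepsilon=r^{-o(1)}$ (Theorem 4.1).

By the first result, the time needed under (A2) for a residual $\varepsilon=r^{-o(1)}$, bounded away from 1, is

$$(1+o(1))\,\frac{\operatorname{arcosh}^2(1/\varepsilon)}{4\log r}.$$

For fixed $\varepsilon$ and a bounded average rate, this amounts to $O(r/\log r)$ reports in all. For fixed $K$, the second result reduces this to $r^{1-s}$ for some $s=s(\varepsilon,K)>0$.

The use of signed functions of counts to account for unseen items is due to Good and Toulmin [8]; see also [11]. The scale $r/\log r$ for support size was found by Valiant and Valiant [16]. The closest work is that of Wu and Yang [18], who use Chebyshev weights and moment matching. They place the constant in the third result between $1/(2e^2)$ and $1/2.494$. Ma, Zhu, Jiao and Wainwright [9] carry that method over to off-policy evaluation in bandits, that is, to estimating one mean under unknown sampling probabilities. Lower bounds from matching collision statistics appear in [13], and complex-analytic bounds for related problems in [12].

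What is new here is the exact error curve, and its attainment by a recursion whose query points depend on the very counts that weight the reports. The curve comes from replacing polynomials by entire functions of exponential type, using classical extremal and interpolation ideas (cf. [1]).

## 2. Convergence Analysis

Let $N_\lambda$ be a Poisson variable with mean $\lambda$, and let $\pi_m(z)=e^{-z}z^m/m!$. We repeatedly use the identity

$$\lambda E[F(N_\lambda+1)]=E[N_\lambda F(N_\lambda)].\tag{3}$$

Given a gain $\gamma>0$ and a real sequence $g$ with $g(0)=0$, define

$$a(m)=\frac{\gamma\,g(m)}{r\,m},\qquad \phi(\lambda)=Eg(N_\lambda),\qquad h^u=\frac1r\sum_j\phi(p_ju)h_j.$$

By (3),

$$p_jE\,a(\nu_j(u)+1)=\frac{\gamma}{ru}\,\phi(p_ju).\tag{4}$$

So $h^u$ is the field that one expects (1) to follow on the time scale $\gamma\log u$.

The harmonic clock, $g(m)=1$ for $m\ge1$, gives $\phi(\lambda)=1-e^{-\lambda}$. More generally, if $g\ge0$, then $e^\lambda\phi(\lambda)/\lambda$ is nondecreasing, so

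$$\phi(pu)\ge pe^{-(p-1)u}\phi(u)\qquad(p\ge1).$$

As $u\to0$, a source of rate $p$ therefore keeps its full $p$-fold advantage. An early correction of the weights requires negative steps.

Fix $\theta,\kappa\in(0,1)$, assume $K,t\le r$, and take $\gamma=r^{\kappa/4}$. We impose the following conditions for some $b=b_r\le1$, uniformly over $\lambda\in[\theta t,Kt]$:

- **(C1)** $|\phi(\lambda)-1|\le b$.
- **(C2)** $\lambda|\phi'(\lambda)|\le r^{o(1)}$.
- **(C3)** $\sup|g|\le r$, and $E[g(N_\lambda)^2(\log^2(eN_\lambda)+\lambda/N_\lambda);\,N_\lambda\ge1]\le r^{1-\kappa}$.

By (C1), $\|h^u-h\|\le b$ for $u\in[\theta t,t]$. We consider two rules.

1. *The deterministic rule* is $a_j(m)=a(m)$, as in [4]. Whenever it is used, we assume $d=r^{o(1)}$.

2. *The one-shot rule* allows any $d$. Let $q_m=1/(2\gamma m\log^2(em))$, so that $\sum_{m\ge1}q_m\le1/\gamma$. Each source independently draws $m_j$ with $P(m_j=m)=q_m$, taking $m_j=\infty$ with the remaining probability. It uses $a_j(m)=a(m)I\{m=m_j\}/q_m$.

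The second rule borrows the single-term randomization of [14]. Under it, each source moves the iterate at most once.

Write $A_j=a_j(\nu_j(u)+1)$ for the step that source $j$ would take at time $u$. The next lemma controls the dependence between $A_j$ and $x(u)$. Implied constants depend only on $L$ and other fixed parameters.

***Lemma* 2.1** — *Assume (A1), (C1) and (C3). Let $u\in[\theta t,t]$, and let $\psi:X\to\mathcal R^d$ have supremum norm and Lipschitz constant at most $2L$. For either rule,*

$$u\sum_jp_jE\big[A_j\langle\psi,h_j\rangle(x(u))\big]=\gamma E\langle\psi,h^u\rangle(x(u))+O(1),\tag{5}$$

$$u\sum_jp_jE[A_j^2]=O(1).\tag{6}$$

PROOF : Put $\lambda_j=p_ju$ and $\Psi_j=\langle\psi,h_j\rangle$. Then $|\Psi_j|\le2L$, and $\Psi_j$ is $4L^2$-Lipschitz.

*The one-shot rule.* Let $x^{(j)}(\cdot)$ be the run with source $j$ deleted. It is independent of $(m_j,\nu_j)$. If $A_j\ne0$, then source $j$ has not yet moved the iterate, so $x(u)=x^{(j)}(u)$. Hence, by (4),

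$$up_jE[A_j\Psi_j(x(u))]=\frac\gamma r\,\phi(\lambda_j)\,E\Psi_j(x^{(j)}(u)).$$

The two runs also agree when $m_j=\infty$. Replacing $x^{(j)}$ by $x$ therefore changes the last expectation by at most $4L/\gamma$. Since $|\phi(\lambda_j)|\le2$, summing over $j$ gives (5).

By (3) and (C3), the left side of (6) equals

$$\frac{2\gamma^3}{r^2}\sum_jE[g(N_{\lambda_j})^2\log^2(eN_{\lambda_j});\,N_{\lambda_j}\ge1]\le2\gamma^3r^{-\kappa}\le2.$$

*The deterministic rule.* The same calculation bounds the left side of (6) by $\gamma^2r^{-\kappa}\le1$. For (5), let

$$W_j=\frac{\lambda_j\,g(\nu_j(u)+1)}{\nu_j(u)+1},\qquad Z(x)=\frac1r\sum_j(W_j-EW_j)\Psi_j(x).$$

The $W_j$ are independent. By (3) and (C3), $EW_j=\phi(\lambda_j)$ and $EW_j^2\le r^{1-\kappa}$. The error in (5) is $\gamma EZ(x(u))$.

Let $\Sigma=r^{-1}\sum_j|W_j-EW_j|$. Then $E\Sigma^2\le r$, $|Z|\le2L\Sigma$, and $Z$ is $4L^2\Sigma$-Lipschitz.

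All steps have modulus at most $\gamma\le r$, and the expected number of reports by time $u$ is at most $r^3$. Thus $E\|x(u)-x(0)\|\le\sqrt L\,r^4$. By the Markov and Cauchy-Schwarz inequalities, the event $\|x(u)-x(0)\|>r^8$ contributes $O(r^{-3/2})$ to $E|Z(x(u))|$.

The part of $X$ within distance $r^8$ of $x(0)$ has a $1/r$-net $\mathcal N$ with at most $(3r^9)^d$ points. Moving $x(u)$ to the net costs $O(r^{-1/2})$ in expectation. Symmetrization and the maximal inequality for Rademacher sums give

$$E\max_{\mathcal N}|Z|\le\frac{4L}r\sqrt{2\log(2|\mathcal N|)}\;E\Big(\sum_jW_j^2\Big)^{1/2}=O\big(\sqrt{d\ell}\;r^{-\kappa/2}\big).$$

All three contributions are $O(1/\gamma)$, which proves (5). □

Let $U$ be independent of everything else, with density proportional to $1/u$ on $[\theta t,t]$. Reading the output at a random time is customary for nonconvex problems [7].

***Theorem* 2.1** — *Assume (A1) and (C1)-(C3). The following hold for either rule.*

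*(a) Let $X=\mathcal R^d$. If $|V|$, $\|\nabla V\|$ and the Lipschitz constant of $\nabla V$ are at most $2L$, then*

$$|E\langle\nabla V,h\rangle(x(U))|\le b\,E\|\nabla V(x(U))\|+O(1/\gamma).$$

*(b) Under (A2), $P(\|h(x(U))\|\le b+\gamma^{-1/3})\to1$.*

*(c) Under (A3), $E\|x(t)-x^*\|^2\le b^2/\alpha^2+O(1/\gamma)$.*

PROOF : First let $X=\mathcal R^d$. Let $V(u,x)$ be continuously differentiable, with bounded $\partial_uV$, and let it satisfy the bounds in (a) for each $u\in[\theta t,t]$. By the compensation formula, $EV(u,x(u))$ is absolutely continuous, with derivative

$$E\,\partial_uV(u,x(u))+\sum_jp_jE\big[V\big(u,x(u)+A_jH_j(x(u),\xi)\big)-V(u,x(u))\big].$$

Here $\xi$ is a fresh copy of the noise. Expand each difference to first order. The remainder is at most $LA_j^2\|H_j\|^2$ in modulus, so Lemma 2.1 gives

$$u\frac d{du}EV=uE\,\partial_uV+\gamma E\langle\nabla V,h^u\rangle+O(1),\tag{7}$$

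with all functions evaluated at $(u,x(u))$.

For (a), integrate (7) against $du/u$ over $[\theta t,t]$. This gives $E\langle\nabla V,h^U\rangle(x(U))=O(1/\gamma)$. Now use $\|h^U-h\|\le b$.

For (b), take

$$V(u,x)=\frac1r\sum_j\phi(p_ju)f_j(x).$$

Then $\nabla V=-h^u$, and the required bounds follow from (C1). By (C2), $u|\partial_uV|\le r^{o(1)}$. Integrating (7) gives

$$E\|h^U(x(U))\|^2\le r^{o(1)}/\gamma.$$

Markov's inequality and $\|h^U-h\|\le b$ prove (b).

For (c), take $V(x)=\|x-x^*\|^2$. Projection onto $X$ does not increase $V$, so (7) holds with "$\le$". With $y(u)=EV(x(u))$,

$$uy'\le\gamma(-2\alpha y+2b\sqrt y)+O(1)\le-\gamma\alpha y+\gamma b^2/\alpha+O(1).$$

Hence $y(t)\le L^2\theta^{\gamma\alpha}+b^2/\alpha^2+O(1/\gamma)$. □

It remains to choose $g$. Put $\tau=2\sqrt{\theta\ell}$ and define

$$G(z)=\frac{\cos(\tau\sqrt{z-\theta^2t})}{\cosh(\tau\theta\sqrt t)},\qquad e^zG(z)=\sum_{m\ge0}c_m\frac{z^m}{m!},\qquad g(m)=1-\theta^mc_m.\tag{8}$$

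The function $G$ is entire and $G(0)=1$, so $g(0)=0$.

***Lemma* 2.2** — *The sequence (8) satisfies $\sup|g|=O(r^{\theta/2})$ and*

$$|\phi(\lambda)-1|\le\operatorname{sech}(2\theta^{3/2}\sqrt{t\ell})\qquad\text{for all }\lambda\ge\theta t.$$

*For large $r$, it also satisfies (C2) and (C3) with $\kappa=(1-\theta)/2$.*

PROOF : Let $y=|\operatorname{Im}\sqrt z|$, so that $2y^2=|z|-\operatorname{Re}z$. The triangle inequality gives

$$\big(\operatorname{Im}\sqrt{z-\theta^2t}\big)^2\le y^2+\theta^2t.$$

Since $|\cos w|\le\cosh(\operatorname{Im}w)$, we get

$$|G(z)|\le\frac{\cosh(\tau y+\tau\theta\sqrt t)}{\cosh(\tau\theta\sqrt t)}\le e^{\tau y}.$$

Therefore

$$|e^zG(z)|\le e^{|z|+\tau y-2y^2}\le e^{|z|+\tau^2/8}=e^{|z|}r^{\theta/2}.$$

Cauchy's estimate on $|z|=m$, together with $m!\le e\sqrt m\,(m/e)^m$, yields $|c_m|\le e\sqrt m\,r^{\theta/2}$ for $m\ge1$. This proves the bound on $g$.

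Next, summing the series gives

$$1-\phi(\lambda)=e^{-(1-\theta)\lambda}G(\theta\lambda).$$

For real $z\ge\theta^2t$, we have $|G(z)|\le\operatorname{sech}(\tau\theta\sqrt t)$ and $|G'(z)|\le\tau^2/2$. This gives the bound on $\phi-1$. It also gives

$$\lambda|\phi'(\lambda)|\le\lambda e^{-(1-\theta)\lambda}(1+\tau^2/2)=O(\ell).$$

Finally, $E[\lambda/N_\lambda;N_\lambda\ge1]\le2$. By Jensen's inequality, $E[\log^2(eN_\lambda);N_\lambda\ge1]\le\log^2(e+e\lambda)$. Since $\lambda\le r^2$, the expectation in (C3) is $O(r^\theta\ell^2)$. □

The proof also shows that $g(m)\to1$ geometrically in $m$. The clock is thus the harmonic one with a signed initial correction.

We shall need an elementary comparison. Under (2), for fixed $0<\beta<\beta'$, there is $c>0$ such that for large $r$,

$$\varepsilon_{\beta'}\le(1-c)\varepsilon_\beta,\qquad \varepsilon_\beta=r^{-o(1)}.\tag{9}$$

This follows from $\cosh(v+w)\ge\cosh v\cosh w$ for $v,w\ge0$, and from $\sqrt{t\ell}=o(\ell)$. We can now state the first half of the main result.

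***Theorem* 2.2** — *Assume (A1) and (2), and fix $0<\beta<2$. There are step-sizes and a random time $U\le t$, depending only on $r,t,\beta$, such that*

$$P(\|h(x(U))\|\le\varepsilon_\beta)\to1\quad\text{under (A2)},$$

$$E\|x(t)-x^*\|^2\le\varepsilon_\beta^2/\alpha^2\quad\text{for large }r\text{ under (A3)}.$$

*This holds for the deterministic rule if $d=r^{o(1)}$, and for the one-shot rule in every dimension.*

PROOF : Choose $\theta<1$ with $\beta':=2\theta^{3/2}>\beta$, and use (8). By Lemma 2.2, Theorem 2.1 applies with $b=\varepsilon_{\beta'}$. Its error terms are negative powers of $r$. By (9), they are absorbed on passing from $\varepsilon_{\beta'}$ to $\varepsilon_\beta$. □

For general fields we obtain an o.d.e. conclusion of the kind sought in [4]. Tightness plays the part of the usual stability assumption.

***Corollary* 2.1** — *Assume (A1), (2) and $t\ell\to\infty$, and use the step-sizes of Theorem 2.2. Let $X=\mathcal R^d$ with $d$ fixed. Suppose that $h\to\bar h$ locally uniformly and that the laws of $x(U)$ are tight. Then every limit law is invariant for $\dot x=\bar h(x)$. If this o.d.e. has a compact globally asymptotically stable set, then $x(U)$ converges to that set in probability.*

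PROOF : Here $b\to0$. By Theorem 2.1(a), any limit law $\varrho$ satisfies $\int\langle\nabla V,\bar h\rangle\,d\varrho=0$ for all $V\in C_c^\infty$. For a bounded Lipschitz field, this identity implies that $\varrho$ is invariant (Echeverría's theorem, [6], Theorem 4.9.17). By dominated convergence along the flow, an invariant probability measure gives full mass to a globally attracting compact set. □

When the rates are comparable, the saving in time is polynomial. Put

$$E_k=1\Big/C_k\Big(\frac{K+1}{K-1}\Big).$$

***Theorem* 2.3** — *Assume (A1). Fix $K>1$, an integer $k\ge1$, $0<s<1/k$ and $\varepsilon>E_k$. Let $t=r^{-s}$. Then the conclusions of Theorem 2.2 hold with $\varepsilon$ in place of $\varepsilon_\beta$, with step-sizes and $U$ depending only on $r,K,k,s,\varepsilon$.*

PROOF : Choose $\theta<1$ so that $b:=1/C_k(\frac{K+\theta}{K-\theta})<\varepsilon$. Set

$$R(y)=b\,C_k\Big(\frac{K+\theta-2y}{K-\theta}\Big),\qquad g(m)=1-t^{-m}R^{(m)}(0).$$

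Then $g(0)=0$ and $1-\phi(\lambda)=e^{-\lambda}R(\lambda/t)$. Conditions (C1) and (C2) follow.

We have $g(m)=O(t^{-m})$ for $m\le k$ and $g(m)=1$ for $m>k$. Also $\pi_m(\lambda)\le(Kt)^m$ for $\lambda\le Kt$. Hence both $\sup|g|$ and the expectation in (C3) are $O(t^{-k})=O(r^{sk})$. Apply Theorem 2.1 with $\kappa=(1-sk)/2$. □

## 3. Lower Bounds

A *procedure* observes the times and labels of all reports up to time $t$ and returns a possibly randomized point $\hat x$. It has unlimited memory and computing power. It is even told the entire function $h_j$ as soon as source $j$ first reports.

Call an accuracy $\varepsilon$ *unattainable* if, for every procedure, there are:

- a noise-free problem satisfying (A1) and (A2) for which $P(\|h(\hat x)\|\le\varepsilon)\le\frac12+o(1)$;
- a noise-free problem satisfying (A1) and (A3) for which $P(\|\hat x-x^*\|\le\varepsilon/(2\alpha))\le\frac12+o(1)$.

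Our examples have $d=1$ and embed in every dimension.

For a signed measure $\mu=\mu^+-\mu^-$ and a nonnegative measure $\rho$, write

$$\eta=\int d\mu,\qquad D_m=\int\pi_m\,d\mu,\qquad B_m=\int\pi_m\,d\rho.$$

We read $D_m^2/B_m$ as $\infty$ if $B_m=0$. The squared Hellinger distance between discrete laws $P$ and $P'$ is at most $\sum(P-P')^2/(P+P')$. If it is $o(1/r)$, then the total variation distance between their $r$-fold products tends to zero.

***Lemma* 3.1** — *Let $\mu$ and $\rho$ be supported on $[t,Kt]$, with total variations summing to one. Suppose that*

$$\sum_{m\ge1}\min\{|D_m|,\,D_m^2/B_m\}=o(1/r).\tag{10}$$

*Then every positive $\varepsilon<\eta-r^{-1/3}$ is unattainable.*

PROOF : Under hypothesis $\pm$, draw i.i.d. pairs $(\lambda_j,\sigma_j)$ with $\sigma_j\in\{1,-1\}$ from

$$\mu^\pm\otimes\delta_1+\mu^\mp\otimes\delta_{-1}+\rho\otimes\tfrac12(\delta_1+\delta_{-1}).$$

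Give source $j$ the rate $\lambda_j/t$ and a field determined by $\sigma_j$. With probability $1-o(1)$, the mean $\bar\sigma$ of the signs is within $r^{-1/3}$ of $\pm\eta$.

Source $j$ reveals its count $m$, and reveals $\sigma_j$ if $m\ge1$. Given $m$, its reporting times are uniform and carry no further information. Put

$$Q_m=\int\pi_m\,d(|\mu|+\rho)\ge\max\{|D_m|,B_m\}.$$

The outcome $m=0$ has probability $Q_0$ under both hypotheses. For $m\ge1$, the outcome $(m,\sigma)$ has probability $(Q_m\pm\sigma D_m)/2$. The squared Hellinger distance is therefore at most $2\sum_{m\ge1}D_m^2/Q_m=o(1/r)$. Consequently, for any disjoint measurable sets $S_+$ and $S_-$,

$$P_+(\hat x\in S_+)+P_-(\hat x\in S_-)\le1+o(1).\tag{11}$$

For (A2), let $v_1$ and $v_{-1}$ be $\sqrt2\cos x$ and $\sqrt2\sin x$, each clipped to $[-1,1]$. They are $\sqrt2$-Lipschitz and have primitives bounded by $\pi/2$. Moreover, $\max(|v_1|,|v_{-1}|)=1$ everywhere. Take $h_j=v_{\sigma_j}$, and write

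$$\bar v=\tfrac12(v_1+v_{-1}),\qquad \tilde v=\tfrac12(v_1-v_{-1}).$$

Then $h=\bar v+\bar\sigma\tilde v$ and $|\bar v|+|\tilde v|=1$. Since

$$\max_\pm|\bar v\pm\eta\tilde v|=|\bar v|+\eta|\tilde v|\ge\eta,$$

the sets $S_\pm=\{|\bar v\pm\eta\tilde v|<\eta\}$ are disjoint. If $|\bar\sigma\mp\eta|\le r^{-1/3}$, then $|h(\hat x)|\le\varepsilon$ implies $\hat x\in S_\pm$.

For (A3), take $X=[-1/(2\alpha),1/(2\alpha)]$ and $h_j(x)=\sigma_j/2-\alpha x$. Then $x^*=\bar\sigma/(2\alpha)$. If $|\bar\sigma\mp\eta|\le r^{-1/3}$, then $|\hat x-x^*|\le\varepsilon/(2\alpha)$ implies $\hat x\in S_\pm:=\{\pm x>0\}$.

In either case, (11) bounds the success probability, averaged over the two priors, by $\frac12+o(1)$. Some problem in their support therefore satisfies the same bound. □

The key step is to construct a measure dual to (8). Let $\rho_0$ be the uniform measure on $[t,8\ell^2]$ with total mass $\ell^{-5}$.

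***Lemma* 3.2** — *Assume $\liminf t\ell>0$ and $t=o(\ell)$, and fix $2<\beta<\sqrt8$. There is a signed measure $\mu$ on $[t,\ell^2]$, of total variation at most one, such that $\eta=(1+o(1))\varepsilon_\beta$ and, with $\rho=\rho_0$,*

$$\frac{(D_0-\eta)^2}{B_0}+\sum_{m\ge1}\min\{|D_m|,\,D_m^2/B_m\}=o(1/r).\tag{12}$$

*If $t\ell\to\infty$, we can also arrange that $\int\lambda\,d|\mu|\le t$.*

PROOF : Now put $\tau=\beta\sqrt\ell$, $y=\sqrt t$ and $Y=\tau/4$. For large $r$, we have $Y\ge2y$. Define

$$\lambda_n=t+(n\pi/\tau)^2,\qquad \mu_0=\frac{y\tanh(\tau y)}{\tau}\sum_{n\in\mathbb Z}\frac{(-1)^n}{\lambda_n}\,\delta_{\lambda_n}.$$

Since $\sum_n1/\lambda_n=(\tau/y)\coth(\tau y)$, the total variation of $\mu_0$ is one.

Let $\Phi$ be entire, with $|\Phi(t+\zeta^2)|\le\Theta$ on the strip $|\operatorname{Im}\zeta|\le Y$. We claim that

$$\Big|\int\Phi\,d\mu_0-\varepsilon_\beta\Phi(0)\Big|\le\frac{\Theta}{\sinh(\tau Y)}.\tag{13}$$

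To see this, integrate

$$\frac{\Phi(t+\zeta^2)}{(t+\zeta^2)\sin(\tau\zeta)}$$

around the rectangles $|\operatorname{Im}\zeta|\le Y$, $|\operatorname{Re}\zeta|\le(n+\frac12)\pi/\tau$, and let $n\to\infty$. On the vertical sides $|\sin\tau\zeta|\ge1$, so their contribution vanishes. The residues at the real poles and at $\pm iy$ sum to

$$\sum_n\frac{(-1)^n\Phi(\lambda_n)}{\tau\lambda_n}-\frac{\Phi(0)}{y\sinh(\tau y)}.$$

On the horizontal sides,

$$|\sin\tau\zeta|\ge\sinh(\tau Y),\qquad |t+\zeta^2|\ge(\operatorname{Re}\zeta)^2+Y^2/4.$$

Hence the sum of the residues has modulus at most $2\Theta/(Y\sinh\tau Y)$. Multiplying by $y\tanh(\tau y)\le Y/2$ proves (13).

For $z=t+\zeta^2$ with $|\operatorname{Im}\zeta|\le Y$, we have

$$|z|-\operatorname{Re}z\le2Y^2,\qquad \operatorname{Re}z\ge-Y^2.\tag{14}$$

In general let $\chi\equiv1$. To obtain the last assertion of the lemma, use instead the entire function

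$$\chi(z)=\frac{\sin^2\sqrt{z/t}}{z/t}.$$

It satisfies $\chi(0)=1$ and $0\le\chi(\lambda)\le\min(1,t/\lambda)$ for $\lambda>0$. By (14) and $|\sin w/w|\le e^{|\operatorname{Im}w|}$, it also satisfies $|\chi(z)|\le e^{2Y/\sqrt t}$ for the above $z$. This is $r^{o(1)}$ when $t\ell\to\infty$.

Let $\mu$ be the restriction of $e^{-\lambda/\ell}\chi(\lambda)\mu_0(d\lambda)$ to $[t,\ell^2]$. The discarded part has total variation at most $1/r$. The bounds on the total variation and first moment of $\mu$ are immediate.

For numbers $s_m\in[-1,1]$, apply (13) to

$$\Phi(z)=e^{-z/\ell}\chi(z)\sum_{m\ge0}s_m\pi_m(z).$$

The series has modulus at most $e^{|z|-\operatorname{Re}z}$. By (14), we may take $\Theta=e^{2Y^2}r^{o(1)}$. As $2Y^2-\tau Y=-\beta^2\ell/8$ and $\beta^2<8$, we obtain

$$\Big|\sum_{m\ge0}s_mD_m-s_0\varepsilon_\beta\Big|\le r^{-\beta^2/8+o(1)}.$$

Taking every $s_m=1$ proves the assertion about $\eta$. Taking $s_0=0$ and $s_m=\operatorname{sign}D_m$ for $m\ge1$ gives

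$$|D_0-\eta|\le\sum_{m\ge1}|D_m|\le r^{-\beta^2/8+o(1)}.\tag{15}$$

For $0\le m\le4\ell^2$, a Chernoff bound gives

$$B_m\ge\frac{P(N_t\le m)-P(N_{8\ell^2}\le m)}{8\ell^7}\ge\frac{e^{-t}-e^{-\ell^2}}{8\ell^7}=r^{-o(1)}.$$

By (15), these $m$ contribute at most $r^{-\beta^2/4+o(1)}$ to (12). This is $o(1/r)$ because $\beta>2$. The remaining $m$ contribute at most $P(N_{\ell^2}>4\ell^2)\le e^{-\ell^2}$. □

This yields the second half of the main result.

***Theorem* 3.1** — *Under (2), the accuracy $\varepsilon_\beta$ is unattainable for every fixed $\beta>2$. If $t\ell\to\infty$, this remains true among problems with $\sum_jp_j\le3r$.*

PROOF : Choose $2<\beta'<\min(\beta,\sqrt8)$. Take the measure of Lemma 3.2 for $\beta'$ and multiply it by $1-\ell^{-5}$. Let $\rho$ be $\rho_0$ plus an atom at $t$, chosen so that the total variations sum to one.

Shrinking $\mu$ and enlarging $\rho$ preserve (10). All rates are at most $8\ell^2/t\le\ell^4\le K$ for large $r$. By (9), $\varepsilon_\beta<\eta-r^{-1/3}$. Lemma 3.1 now applies.

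If $t\ell\to\infty$, use the version with $\int\lambda\,d|\mu|\le t$. The prior mean of $p_j$ is then at most $2+o(1)$, and $p_j\le\ell^4$. So $\sum_jp_j>3r$ has prior probability $o(1)$. These problems can be discarded in the last step of the proof of Lemma 3.1. □

***Theorem* 3.2** — *Fix $K>1$, an integer $k\ge1$ and $s>1/(k+1)$. At time $t=r^{-s}$, every fixed accuracy $0<\varepsilon<E_k$ is unattainable.*

PROOF : Let $R(y)=C_k(\frac{K+1-2y}{K-1})$. Choose $y_0<\dots<y_k$ in $[1,K]$ with $R(y_i)=(-1)^i$. The Lagrange weights for evaluation at zero are

$$w_i=\prod_{n\ne i}\frac{y_n}{y_n-y_i},$$

and $w_i$ has sign $(-1)^i$. Interpolating the polynomials $1$, $y^m$ and $R$ gives

$$\sum_iw_i=1,\qquad \sum_iw_iy_i^m=0\quad(1\le m\le k),\qquad \sum_i|w_i|=1/E_k.$$

Let $\mu$ be $\sum_iw_ie^{ty_i}\delta_{ty_i}$, normalized to total variation one, and let $\rho=0$. Then $\eta\to E_k$, and $D_m=0$ for $1\le m\le k$. Also,

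$$\sum_{m>k}|D_m|\le P(N_{Kt}>k)\le(Kt)^{k+1}=o(1/r).$$

Apply Lemma 3.1. □

## 4. Estimation of Support Size

Lemmas 2.2 and 3.2 also close the gap left in [18, Theorem 2]. Consider discrete distributions $P$ whose nonzero masses are at least $1/r$, and let $S(P)$ be the support size. Let $n^*(r,\varepsilon)$ be the least number of i.i.d. samples for which some estimator $\hat S$ has

$$\Pr\big(|\hat S-S(P)|\ge\varepsilon r\big)\le0.1\qquad\text{for all such }P.$$

***Theorem* 4.1** — *If $\varepsilon\to0$ and $\log(1/\varepsilon)=o(\log r)$, then*

$$n^*(r,\varepsilon)=\Big(\frac14+o(1)\Big)\frac{r}{\log r}\log^2\frac1\varepsilon.$$

PROOF : For fixed $\beta>0$, put $t=\log^2(1/\varepsilon)/(\beta^2\ell)$. Then $t\ell\to\infty$ and $t=o(\ell)$. For each fixed $\beta'>0$, we have $\varepsilon_{\beta'}=\varepsilon^{\beta'/\beta+o(1)}$.

*Upper bound.* Let $\beta<2$, and choose $\theta<1$ with $2\theta^{3/2}>\beta$. Use a Poisson number of samples with mean $\theta rt$. This number is at most $rt$ with probability tending to one.

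The counts $N_i$ of the symbols in the support are independent Poisson variables with means at least $\theta t$. There are at most $r$ of them. Take $\hat S=\sum_ig(N_i)$ with $g$ from (8); unseen symbols contribute zero. By Lemma 2.2, the bias is $o(\varepsilon r)$ and the variance is $O(r^{1+\theta})=o(\varepsilon^2r^2)$. The error probability therefore tends to zero.

Rounding $\hat S$ to an integer does not affect this. Nor does removing the randomization by taking a conditional median given the sample. Thus $n^*\le\lceil rt\rceil$ for large $r$. Let $\beta\uparrow2$.

*Lower bound.* Let $\beta>2$, and fix $2<\beta'<\min(\beta,\sqrt8)$ and $0<c<1/5$. Take $\mu$ from Lemma 3.2 for $\beta'$, with $\int\lambda\,d|\mu|\le t$. Define probability measures

$$\Lambda_\pm=c\mu^\pm+\rho_0+(1-3c)\delta_t+z_\pm\delta_0,$$

where $z_\pm\ge0$ supplies the remaining mass. Then $\Lambda_+-\Lambda_-=c(\mu-\eta\delta_0)$.

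Draw $\lambda_1,\dots,\lambda_r$ independently from $\Lambda_\pm$, and then draw independent Poisson counts with these means. The two laws of a single count differ by $cD_m$ at $m\ge1$ and by $c(D_0-\eta)$ at zero. Both are at least $B_m$ at $m$. By (12), the two laws of the vector of counts are at total variation distance $o(1)$.

The variables $\lambda_i/t$ are bounded by $\ell^4$, and their mean lies in $[1-3c,\,1-2c+o(1)]$. Hence, with probability tending to one:

- $(1-4c)rt\le\sum_i\lambda_i\le rt$, so the distribution $P_i=\lambda_i/\sum_j\lambda_j$ has all nonzero masses at least $1/r$;
- the total count is at least $n:=\lfloor(1-5c)rt\rfloor$;
- $S(P)$ is within $r^{2/3}$ of $r(1-z_\pm)$.

Given the $\lambda_i$ and the total count, the counted symbols in uniformly random order are i.i.d. samples from $P$. The two values $r(1-z_\pm)$ differ by $c\eta r$, which is much larger than $\varepsilon r+r^{2/3}$.

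An estimator using at most $n$ samples, with error probability at most $0.1$, would thus distinguish the hypotheses with each error probability at most $0.1+o(1)$. This contradicts the total variation bound. Hence $n^*>n$ for large $r$. Let $c\downarrow0$ and $\beta\downarrow2$. □
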